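# Computational Hardness of the Moments of Random Quantum Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsumoto and McSwiggen expressed the mixed moments of the entries of a random quantum marginal as sums over pairs of permutations, and suspected that for bosons and fermions these moments are hard to compute. We prove that they are hard for *every* sequence of non-scalar spectra. The result covers $k\ge2$ bosons in $n$ modes, and an $n$-level particle coupled to a distinguishable system of dimension at least $n$. It also covers $2\le k\le n-2$ fermions, apart from a bounded number of exceptional values of $k$ for each $n$, all of order $n$. In each case the moments of degree $p$ are #P-hard to compute and NP-hard to approximate within a factor $n^{\delta p}$, where $\delta>0$ is an absolute constant. We also give a formula with $2^{p+O(\sqrt p)}$ terms, and show under the exponential time hypothesis that no algorithm runs in time $2^{o(p)}n^{O(1)}$.

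## 1. Introduction

An observer with access to only one particle of a quantum system does not see the state of the system. The observer sees a much smaller matrix, the single-particle marginal. If the eigenvalues of the state are known and its eigenvectors are not, it is natural to choose the eigenvectors at random and ask what the observer will see.

Concretely, let $V$ be the Hilbert space of the system, let $N=\dim V$, and fix $\lambda\in\mathbb R^N$. Put $H=U\operatorname{diag}(\lambda)U^\dagger$, where $U$ is Haar-distributed on $\mathrm U(N)$. The marginal $\pi(H)$ is an $n\times n$ random Hermitian matrix, and its law is determined by the mixed moments
$$M(\boldsymbol i,\boldsymbol j)=\mathbb E\Big[\prod_{s=1}^p\pi(H)_{i_s,j_s}\Big].\tag{1.1}$$

This law has been studied through symplectic geometry by Christandl, Doran, Kousidis and Walter [CDKW], and through Fourier analysis by Collins and McSwiggen [CM]. See also [MeM] for Gaussian approximations and [Zh] for recent explicit densities in low dimensions. Matsumoto and McSwiggen [MM] used Weingarten calculus to write (1.1) as a sum of $(p!)^2$ terms. They found an obstacle to simplifying their formulae for bosons and fermions, and at the end of their §3 they suggested that these moments are computationally difficult.

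The closest earlier result known to us is due to Moore and Russell [MR]. In the present language, their calculation identifies the moments for a *pure* state of two *distinguishable* particles with values of the circuit partition polynomial, which is #P-hard [ES]. That identification depends on both restrictions. Curticapean's dichotomy for immanants [Cur] is close in spirit, but it concerns single irreducible characters evaluated on arbitrary matrices. In (1.1) we face a linear combination of characters over which we have no control.

This paper confirms the suspicion of [MM] and shows that no non-scalar choice of spectrum removes the difficulty. We treat $V=\mathbb C^n\otimes\mathbb C^m$ with $m\ge n$, $V=\mathrm{Sym}^k\mathbb C^n$ with $k\ge2$, and $V=\wedge^k\mathbb C^n$ with $2\le k\le n-2$. In the last case we exclude a bounded number of values of $k$ of order $n$, so every fixed $k\ge2$ is covered. Suppose that one such system and one non-scalar spectrum are chosen arbitrarily for each large $n$. We prove that (1.1) is then #P-hard to compute, and NP-hard to approximate even within a factor $n^{\delta p}$. We also reduce the number of terms from $(p!)^2$ to $2^{p+O(\sqrt p)}$. Under the exponential time hypothesis, exponential dependence on $p$ is unavoidable for algorithms that are polynomial in $n$.

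These statements fail for general unitarily invariant $H$. If $H$ is a GUE matrix, the moments that we use are trivial. Since a fixed spectrum can imitate a GUE spectrum very closely, the proof has to exploit the fact that the spectrum does not fluctuate. We show that this forces a non-Gaussian cumulant of bounded order to be non-negligible. Suitable moments then count triangle decompositions of a directed graph, up to a perturbation depending on $\lambda$. Finally we give reductions that work for every such perturbation and never read $\lambda$.

**Remark 1.1.** Several of our tools come from elsewhere.

- The cumulants in §3 are finite-$N$ versions of the higher order free cumulants of [CMSS]. We bound them using the monotone walk expansion of [MN, GGN].
- Encoding Boolean choices by triangulated tori is Holyer's idea [Hol]. We adapt it to tolerate uncovered edges and to give all solutions the same weight.
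- The inapproximability result rests on Paradise's PCP theorem [Par]. We remove an unknown parameter from our reductions by self-reducibility, as in [Hir].

### 1.1. Organization of the paper

In §2 we define the problem, state the main results (Theorems 2.1–2.3), and prove the upper bound. In §3 we express moments as perturbed counts of triangle decompositions (Theorem 3.5). In §4 we construct the graphs used in the reductions, and in §5 we prove the lower bounds.

## 2. The moment problem

### 2.1. Distinguishable particles, bosons and fermions

We consider three kinds of system:

- **(D)** $V=\mathbb C^n\otimes\mathbb C^m$ with $m\ge n$. This includes $(\mathbb C^n)^{\otimes k}$ for $k\geq2$.
- **(B)** $V=\mathrm{Sym}^k\mathbb C^n$ with $k\ge2$.
- **(F)** $V=\wedge^k\mathbb C^n$ with $2\le k\le n-2$.

As in [MM], $\pi(H)$ is the partial trace over all tensor factors but the first. For an $n\times n$ matrix $A$, let $\rho(A)=A\otimes I$ in case (D). In the other cases, let $\rho(A)$ be the restriction to $V$ of the average of the $k$ operators that apply $A$ to one factor. With $E_{ji}$ denoting a matrix unit, we have
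$$\pi(H)_{ij}=\operatorname{Tr}(HB_{ij}),\qquad B_{ij}=\rho(E_{ji}).$$
In cases (B) and (F), $B_{ij}=k^{-1}a_j^\dagger a_i$ in terms of creation and annihilation operators.

For $3\le\ell\le n$, let $w_\ell$ be the sum of the traces of the products of $B_{12},B_{23},\dots,B_{\ell1}$ in all $(\ell-1)!$ cyclic orders. In case (F), with $n\geq4096$, we call $k$ *exceptional* if $w_\ell=0$ for some $3\le\ell\le4096$. Lemma 3.4 shows that for large $n$ there are at most $10^7$ exceptional values, all in $[cn,(1-c)n]$ for an absolute $c>0$. We make no attempt to optimize constants.

A *family* is a choice, for each sufficiently large $n$, of a system of type (D), (B) or non-exceptional (F), together with a spectrum $\lambda\in\mathbb R^N$ whose entries are not all equal. No convergence or computability is assumed.

The *moment problem* of the family takes $n$ in unary and $\boldsymbol i,\boldsymbol j\in\{1,\dots,n\}^p$, and asks for $M(\boldsymbol i,\boldsymbol j)$. Approximate answers are rational numbers. Hardness refers to deterministic Turing reductions whose running time is polynomial in the lengths of the input and of the answers received.

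### 2.2. Background on Weingarten calculus

Write $\kappa(\sigma)$ for the number of cycles of $\sigma\in\mathfrak S_p$. Let $\operatorname{Tr}_\sigma(B_1,\dots,B_p)$ be the product of $\operatorname{Tr}(B_{s_1}\cdots B_{s_h})$ over the cycles $(s_1\cdots s_h)$ of $\sigma$. When all the matrices equal $\operatorname{diag}(\lambda)$, we write $\operatorname{Tr}_\sigma(\lambda)$. The Weingarten function is
$$\mathrm{Wg}_N(\sigma)=\frac1{p!}\sum_{\nu\vdash p,\ C_\nu(N)\ne0}\frac{\chi^\nu(\mathrm{id})\chi^\nu(\sigma)}{C_\nu(N)},\qquad C_\nu(N)=\prod_{(i,j)\in\nu}(N+j-i).$$
Define the class function
$$F(\sigma)=N^p\sum_{\tau\in\mathfrak S_p}\mathrm{Wg}_N(\sigma^{-1}\tau)\operatorname{Tr}_\tau(\lambda).$$
The formula [CMS, Theorem 3.1], on which [MM] is based, gives
$$\mathbb E\Big[\prod_{s=1}^p\operatorname{Tr}(HB_s)\Big]=N^{-p}\sum_{\sigma\in\mathfrak S_p}F(\sigma)\operatorname{Tr}_\sigma(B_1,\dots,B_p).\tag{2.1}$$
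In particular the moments (1.1) are real.

We need three more standard facts. First, for $p\le N$ the function $\mathrm{Wg}_N$ is the convolution inverse of $N^{\kappa(\cdot)}$, so
$$\operatorname{Tr}_\tau(\lambda)=\sum_{\sigma\in\mathfrak S_p}F(\sigma)N^{\kappa(\sigma^{-1}\tau)-p}.\tag{2.2}$$

Second, call a sequence of transpositions $t_i=(a_i\ b_i)$, with $a_i<b_i$, *monotone* if $b_1\le b_2\le\cdots$. By [MN], for $p\le N$ the number $N^p\mathrm{Wg}_N(\sigma)$ is the sum of $(-N)^{-r}$ over the monotone factorizations $\sigma=t_1\cdots t_r$, $r\ge0$. Hence
$$F(\sigma)=\sum_{r\ge0}(-N)^{-r}\sum_{(t_1,\dots,t_r)\text{ monotone}}\operatorname{Tr}_{\sigma t_1\cdots t_r}(\lambda).\tag{2.3}$$

Third, if permutations $g_i$ have product $\mathrm{id}$ and generate a transitive subgroup of $\mathfrak S_p$, the Riemann–Hurwitz formula gives
$$\sum_i\big(p-\kappa(g_i)\big)\ge2p-2.\tag{2.4}$$

### 2.3. Main results

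**Theorem 2.1.** *The moment problem of every family is #P-hard. This remains true if only off-diagonal entries occur and a relative error of $2^{-p}$ is allowed.*

**Theorem 2.2.** *There is an absolute constant $\delta>0$ such that, for every family, it is NP-hard to find a number $Q$ with*
$$n^{-\delta p}|M(\boldsymbol i,\boldsymbol j)|\le Q\le n^{\delta p}|M(\boldsymbol i,\boldsymbol j)|.$$

The exponential time hypothesis (ETH) asserts that, for some $\gamma>0$, 3SAT in $s$ variables cannot be decided in time $O(2^{\gamma s})$.

**Theorem 2.3.** *(a) For any system of type (D), (B) or (F) and any $\lambda$, the moment $M(\boldsymbol i,\boldsymbol j)$ can be computed from the first $p$ power sums of $\lambda$ in $2^{p+O(\sqrt p)}(nk)^{O(1)}$ arithmetic operations. In case (D) the factor $k$ is omitted.*

*(b) Under ETH, no family admits an algorithm that approximates $|M(\boldsymbol i,\boldsymbol j)|$ within a factor $2$ in time $2^{o(p)}n^{O(1)}$.*

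### 2.4. Examples

If $\lambda$ is scalar, then $\pi(H)$ is a deterministic scalar matrix. So the hypothesis on the spectrum cannot be dropped.

A second particle is also needed. Let $V=\mathbb C^n$ and $\lambda=(1,0,\dots,0)$. Then $M(\boldsymbol i,\boldsymbol j)$ vanishes unless $\boldsymbol j$ is a rearrangement of $\boldsymbol i$. In that case it equals $\prod_i d_i!\big/\big(n(n+1)\cdots(n+p-1)\big)$, where $d_i$ is the multiplicity of $i$ in $\boldsymbol i$.

Finally, the spectrum must be fixed. If $H$ is a GUE matrix on $V$, then $\pi(H)$ is Gaussian and $\mathrm U(n)$-invariant. Its entries above the diagonal are therefore independent complex Gaussians, whose mixed moments are given by a product formula. By Theorem 2.1, conditioning on any non-scalar value of the spectrum makes these moments hard.

### 2.5. Proof of Theorem 2.3(a)

Character orthogonality and the Frobenius formula give $N^{-p}F(\sigma)=\sum_\nu\chi^\nu(\sigma)s_\nu(\lambda)/C_\nu(N)$, where $s_\nu$ is the Schur polynomial. By (2.1),
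$$\mathbb E\big[(\operatorname{Tr}HB)^p\big]=p!\sum_\nu s_\nu(\lambda)s_\nu(B)/C_\nu(N).$$
Now use the identity $p!\,x_1\cdots x_p=\sum_I(-1)^{p-|I|}(\sum_{s\in I}x_s)^p$, as in Ryser's formula for the permanent. With $A_I=\sum_{s\in I}E_{j_si_s}$, we obtain
$$M(\boldsymbol i,\boldsymbol j)=\sum_{I\subseteq\{1,\dots,p\}}(-1)^{p-|I|}\sum_{\nu\vdash p,\ C_\nu(N)\ne0}\frac{s_\nu(\lambda)\,s_\nu(\rho(A_I))}{C_\nu(N)}.$$
This sum has $2^{p+O(\sqrt p)}$ terms.

By the Newton and Jacobi–Trudi identities, each Schur polynomial is obtained from power sums in polynomially many operations. It remains to find the power sums of $\rho(A)$. In case (D) they are $m\operatorname{Tr}A^j$. In cases (B) and (F), $\operatorname{Tr}e^{zk\rho(A)}$ is the complete, respectively elementary, symmetric polynomial of degree $k$ in the eigenvalues of $e^{zA}$. Newton's identities compute it modulo $z^{p+1}$ from the series $\operatorname{Tr}e^{jzA}$, $j\le k$. ∎

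## 3. Moments as perturbed triangle counts

From now on only off-diagonal entries occur. They do not change when a constant is added to $\lambda$, and they scale linearly with $\lambda$. In this section we therefore assume
$$\sum_a\lambda_a=0,\qquad\max_a|\lambda_a|=1.$$
All implied constants and largeness thresholds in this section are absolute. We put $P=N^{10^{-6}}$, so that
$$P^{6\ell}\le N^{1/40}\qquad\text{for }\ell\le4096.\tag{3.1}$$

### 3.1. Cumulants of cycles

Write $F(\mu_1,\dots,\mu_h)$ for the value of $F$ on permutations with cycle lengths $\mu_1,\dots,\mu_h$, with $F(\emptyset)=1$. Define cumulants $K$ recursively by
$$F(\mu_1,\dots,\mu_h)=\sum_\Pi\prod_{b\in\Pi}K(\mu_b),\tag{3.2}$$
where $\Pi$ runs over the set partitions of $\{1,\dots,h\}$ and $\mu_b=(\mu_i)_{i\in b}$. We call the blocks of $\Pi$ *clusters* of cycles.

**Lemma 3.1.** *If $p=\mu_1+\dots+\mu_h$ satisfies $2\le p\le\sqrt N$, then $|K(\mu_1,\dots,\mu_h)|\le p^{4p}N^{2-h}$.*

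*Proof.* Sort the terms of (2.3) by the orbits of $\langle\sigma,t_1,\dots,t_r\rangle$. Monotone sequences supported on disjoint sets have exactly one monotone interleaving, and the summand factors over the orbits. By induction on $h$, it follows that $K(\mu)$ is the part of (2.3) in which this group is transitive.

For such a term put $\tau=\sigma t_1\cdots t_r$. By (2.4), $\kappa(\tau)\le\min(p,r+2-h)$. Also $|\operatorname{Tr}_\tau(\lambda)|\le N^{\kappa(\tau)}$. With $r_*=p+h-2\le2p-2$, we get
$$|K(\mu)|\le N^{2-h}\sum_{r\ge0}(p^2/2)^rN^{-\max(0,r-r_*)}\le3(p^2/2)^{r_*}N^{2-h}\le p^{4p}N^{2-h}.\qquad∎$$

The next lemma is the point where it matters that the spectrum is deterministic.

**Lemma 3.2.** *For large $N$, either $|K(j)|\ge N^{-1/20}$ for some $3\le j\le64$, or $|K(3,3)|\ge N^{-1/10}$.*

*Proof.* Suppose the first alternative fails. We have $K(1)=0$, and
$$v:=\frac{K(2)}N=\frac{N\sum_a\lambda_a^2}{N^2-1}\in(0,2).$$
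Combining (2.2) and (3.2) gives
$$\operatorname{Tr}_\tau(\lambda)=\sum_{\sigma,\Pi}N^{e(\sigma)}\prod_{b\in\Pi}u_b,\qquad e(\sigma)=\kappa(\sigma)+\kappa(\sigma^{-1}\tau)-p,\quad u_b=\frac{K(\mu_b)}{N^{|b|}},\tag{3.3}$$
where $\Pi$ partitions the cycles of $\sigma$. Let $p\le64$. If $b$ is a single cycle, then $u_b$ is $0$, $v$ or $O(N^{-21/20})$ according as its length is $1$, $2$ or larger. If $|b|\ge2$, then $u_b=O(N^{2-2|b|})$ by Lemma 3.1.

First let $\tau$ be a $64$-cycle. Then $e(\sigma)\le1$ by (2.4), so
$$1\le\sum_a\lambda_a^{64}=O(Nv^{32})+O(N^{-1/20}).$$
Thus $v\ge c_1N^{-1/32}$ for some $c_1>0$.

Next let $\tau=(1\,2\,3)(4\,5\,6)$. The terms of (3.3) in which every cluster lies within one of the two triples add up to $(\sum_a\lambda_a^3)^2$. This equals the left side, so the other terms add up to zero. They are of two kinds.

(i) Suppose $\sigma$ preserves both triples. Then $e(\sigma)\le2$, and some cluster meets both triples. The term is $O(1/N)$ unless $e(\sigma)=2$, this cluster has exactly two cycles, and every other cluster is a single transposition. In that case $\sigma$ acts on each triple as $\tau$ or as one of three transpositions, and the joining cluster contains the $3$-cycle or the fixed point, respectively. These terms contribute $K(3,3)+6vK(3,1)+9v^2K(1,1)$.

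(ii) Suppose $\sigma$ does not preserve the triples. Then $e(\sigma)\le0$ by (2.4). The term is $O(1/N)$ unless $e(\sigma)=0$ and every cluster is a single transposition. Twelve of the fifteen pairings have $e(\sigma)=0$: the nine with one pair joining the triples, and three of the other six. These terms contribute $12v^3$.

Finally, apply (2.1) to the identity matrix and the matrix units $E_{12},E_{23},\dots,E_{j1}$ of size $N$ (just $E_{11}$ if $j=1$). Since $\operatorname{Tr}H=0$, we get $NF(j,1)+jF(j+1)=0$. Hence $K(1,1)=-v$ and $K(3,1)=-3K(4)/N=O(1/N)$. Altogether,
$$K(3,3)=-3v^3+O(1/N).$$
Since $v^3\ge c_1^3N^{-3/32}$, the second alternative holds. ∎

### 3.2. Choosing a cycle length

Given $\ell$, let $F_r$ and $K_r$ denote the values of $F$ and $K$ on $r$ cycles of length $\ell$. Put
$$y=\max(1,|K(\ell)|),\qquad\theta=yN^{-1/16}.$$

**Lemma 3.3.** *For large $N$ there is $\ell\in[3,4096]$ with the following properties.*

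*(a) If $j\ge2$ and $j\ell\le P$, then $|K(j\ell)|\le P^{4j\ell}N^{(j-1)/4}y^j$.*

*(b) If $r_0\ge1$ and $(r_0+1)\ell\le P$, then for some $r\in\{r_0,r_0+1\}$ we have $F_r\ne0$ and $|F_{r-d}|\le\theta^{-d}|F_r|$ for all $0\le d\le r$.*

*Proof.* By Lemma 3.2, we can start from some $\ell\in[3,64]$ with $\max(|K_1|,|K_2|^{1/2})\ge N^{-1/20}$. Whenever
$$|K(j\ell)|>(j\ell)^{4j\ell}N^{(j-1)/4}y^j\quad\text{for some }j\in\{2,3,4\},$$
replace $\ell$ by $j\ell$. After $i\ge1$ replacements we have $|K(\ell)|>\ell^{4\ell}N^{i/4}$, so Lemma 3.1 forces $i\le3$. The final $\ell$ is at most $4096$. It satisfies (a) by construction for $j\le4$, and by Lemma 3.1 for $j\ge5$. It also satisfies $\max(|K_1|,|K_2|^{1/2})\ge yN^{-1/20}$. Thus $\alpha=|K_1|/\theta$ and $\beta=|K_2|/\theta^2$ obey
$$\max(\alpha,\sqrt\beta)\ge N^{1/80}.\tag{3.4}$$

Call $r$ a *record* if $|F_r|\theta^{-r}\ge|F_j|\theta^{-j}$ for all $j\le r$. The index $0$ is a record, and every record has the properties required in (b). It suffices to show that if $r$ is a record and $(r+2)\ell\le P$, then $r+1$ or $r+2$ is a record.

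Suppose not, and put $f_j=\theta^{r-j}F_j/F_r$. Then $f_r=1$ and $|f_j|\le1$ for $j\le r+2$. From (3.2),
$$f_{j+1}=\sum_{h=1}^{j+1}\binom j{h-1}\frac{K_h}{\theta^h}f_{j+1-h}.$$
For $j\le r+1$, Lemma 3.1 and (3.1) bound the total of the terms with $h\ge3$ by
$$\sum_{h\ge3}P^{h+4h\ell}N^{2-h+h/16}\le\sum_{h\ge3}N^{2-0.9h}\le1.$$
Taking $j=r$ and $j=r+1$ gives $\alpha\le2+r\beta$ and $(r+1)\beta\le2+\alpha$. Therefore $\beta\le4$ and $\alpha\le2+4r\le4P$, contradicting (3.4). ∎

### 3.3. The effect of particle statistics

The particle–hole unitary $\wedge^k\mathbb C^n\to\wedge^{n-k}\mathbb C^n$ conjugates $a_j^\dagger a_i$ to $-a_i^\dagger a_j$ for $i\ne j$. Since the moments are real, replacing $k$ by $n-k$ multiplies all off-diagonal moments of a given degree by one nonzero constant. It also multiplies $w_\ell$ by a nonzero constant. We may therefore assume $k\le n/2$ in case (F).

In cases (B) and (F), let $m$ be the number of occupation basis states in which a given mode is occupied. Thus $m=\binom{n+k-2}{k-1}$ and $m=\binom{n-1}{k-1}$, respectively.

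**Lemma 3.4.** *Let $n$ be large.*

*(a) In all three cases $m\ge\sqrt N$, and every nonempty product of operators $B_{ij}$ has trace at most $m$ in absolute value.*

*(b) Except for exceptional fermion numbers, $|w_\ell|\ge m/P$ for $3\le\ell\le4096$.*

*(c) There are at most $10^7$ exceptional values of $k$, all in $[cn,(1-c)n]$ for an absolute $c>0$.*

*Proof.* Each $B_{ij}$ has norm at most $1$ and rank at most $m$, which gives the trace bound. In case (F), $m^2/N=Nk^2/n^2\ge4\binom n2/n^2\ge1$. Case (B) is the same with $n+k-1$ in place of $n$, and case (D) is immediate. This proves (a).

In case (D), $w_\ell=m$.

In case (B), every cyclic order contributes a nonnegative amount. Writing $\hat n_s=a_s^\dagger a_s$, one of the orders gives the operator $k^{-\ell}\hat n_1\prod_{s=2}^\ell(1+\hat n_s)$. Its trace is $k^{-\ell}$ times the coefficient of $z^{k-1}$ in $(1-z)^{-n-\ell}$. Hence
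$$w_\ell\ge m\prod_{i=0}^{\ell-1}\frac{n+k-1+i}{k(n+i)}\ge\frac m{\min(k,n+\ell)^\ell}.$$
Since $N\ge2^{\min(k,n-1)}$, this is at least $m(\log N)^{-O(1)}\ge m/P$.

In case (F), the anticommutation relations turn each ordered product into $\pm k^{-\ell}$ times a product of $j$ factors $\hat n_s$ and $\ell-j$ factors $1-\hat n_s$, one for each of the $\ell$ modes. Here $1\le j\le\ell-1$. Exactly one cyclic order has $j=1$, and its sign is positive. With $(x)_j$ denoting a falling factorial, we have
$$k^\ell w_\ell=\sum_{\text{orders}}\pm\binom{n-\ell}{k-j}=\frac N{(n)_\ell}\sum_{\text{orders}}\pm(k)_j(n-k)_{\ell-j}.\tag{3.5}$$
The first sum is $m(1+O(k/n))$, so it is at least $m/2$ when $k\le cn$ for a suitable $c>0$. Since $k\le\log_2N$, this proves (b) in that range. If $cn<k\le n/2$ and $w_\ell\ne0$, the last sum in (3.5) is a nonzero integer, so $|w_\ell|\ge Nn^{-2\ell}$. Now $n=O(\log N)$, and (b) follows again.

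For fixed $n$, the last sum in (3.5) is a polynomial in $k$ of degree at most $\ell$ that does not vanish at $k=1$. Thus there are at most $\sum_{\ell\le4096}\ell<10^7$ exceptional values. Their location follows from the preceding paragraph and particle–hole symmetry. ∎

### 3.4. The triangle expansion

A digraph is *balanced* if each vertex has equal indegree and outdegree. A *layered digraph* is a simple balanced digraph without isolated vertices, with vertices labelled by $\mathbb Z_3$ so that every edge increases the label by $1$. Isomorphisms are required to preserve labels. We identify digraphs with their edge sets, so $|G|$ is the number of edges. For a layered digraph this is a multiple of $3$.

A *packing* of $G$ is a set $S$ of edge-disjoint directed triangles. Its *defect* $D(S)$ is the set of uncovered edges, which is again a layered digraph. A packing with empty defect is a *decomposition*.

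Let $G^{(\ell)}$ be obtained by replacing each edge from layer $2$ to layer $0$ by a directed path with $\ell-2$ edges. If $|G|=3r$, then $G^{(\ell)}$ has $p=r\ell$ edges. For $p\le n$, number its vertices by distinct elements of $\{1,\dots,n\}$ and set
$$M_\ell(G)=\mathbb E\Big[\prod_{(i,j)\in G^{(\ell)}}\pi(H)_{ij}\Big].$$

**Theorem 3.5.** *Let $n$ be large and put $\varepsilon=n^{-1/100}$. Consider a system of type (D), (B) or non-exceptional (F), with non-scalar spectrum. Let $r_0\ge1$ satisfy*
$$4096(r_0+1)\le n^{10^{-6}}.\tag{3.6}$$
*Then there are $\ell\in[3,4096]$, $r\in\{r_0,r_0+1\}$, a real number $A\ne0$, and a real function $\Phi$ on isomorphism classes of layered digraphs, such that $\Phi(\emptyset)=1$, $|\Phi(D)|\le\varepsilon^{|D|}$, and*
$$M_\ell(G)=A\,Z(G),\qquad Z(G):=\sum_{S\text{ packing of }G}\Phi(D(S)),$$
*for every layered digraph $G$ with $3r$ edges.*

*Proof.* Take $\ell$ and $r$ from Lemma 3.3, and apply (2.1) to the operators indexed by the edges of $G^{(\ell)}$. Conjugation by diagonal elements of $\mathrm U(n)$ shows that a cycle of $\sigma$ has zero trace unless its edges form a balanced set. Such a set is the subdivision of a balanced subset of $G$, so its size is a multiple of $\ell$. The size is exactly $\ell$ when that subset is a triangle.

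Call cycles of length $\ell$ *short* and the others *long*. The short cycles determine a packing $S$, and summing over their cyclic orders gives $w_\ell^{|S|}$. This proves the identity with $A=N^{-p}F_rw_\ell^r$ and, for $|D|=3d\le3r$,
$$\Phi(D)=\sum_\sigma\frac{F(\operatorname{type}\sigma,\ell^{\,r-d})}{F_r}\cdot\frac{\operatorname{Tr}_\sigma\big((B_{ij})_{(i,j)\in D^{(\ell)}}\big)}{w_\ell^d}.$$
Here $\sigma$ runs over the permutations of the edges of $D^{(\ell)}$ with cycle lengths in $\{2\ell,3\ell,\dots\}$, and $\ell^{\,r-d}$ stands for $r-d$ parts equal to $\ell$. Put $\Phi(D)=0$ for larger $D$. Conjugation by permutation matrices shows that $\Phi$ is an isomorphism invariant.

It remains to bound $\Phi(D)$ for $d\ge1$. By Lemma 3.4, the second fraction is at most $P^dN^{-(d-\kappa(\sigma))/2}$ in absolute value. Expand the numerator of the first fraction by (3.2), and let $u$ be the number of short cycles that share a cluster with a long cycle. Then
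$$F(\operatorname{type}\sigma,\ell^{\,r-d})=\sum_u\binom{r-d}uF_{r-d-u}\sum_\Pi\prod_{b\in\Pi}K(\mu_b),$$
where $\Pi$ partitions the long cycles and $u$ short cycles into clusters that each contain a long cycle. By Lemma 3.3(b), $|F_{r-d-u}/F_r|\le\theta^{-d-u}$.

Suppose the cluster $b$ has $u_b$ short cycles and $g_b$ long cycles, the latter of total length $d_b\ell$. Then $d_b-g_b\ge d_b/2$. We claim that
$$|K(\mu_b)|\,\theta^{-d_b-u_b}N^{-(d_b-g_b)/2}\le\big(P^{4\ell}N^{-1/16}\big)^{d_b+u_b}.\tag{3.7}$$
If $b$ is a single long cycle, use Lemma 3.3(a). The powers of $y$ cancel, and the exponent of $N$ is $d_b/16-(d_b-1)/4\le-d_b/16$.

If $b$ has $h\ge2$ cycles, use Lemma 3.1 and $\theta\ge N^{-1/16}$. Since $2-h\le(2-h)/8\le(1-u_b)/8$, the exponent of $N$ is at most
$$\frac{1-u_b}8+\frac{d_b+u_b}{16}-\frac{d_b}4\le-\frac{d_b+u_b}{16}.$$
This proves (3.7).

There are at most $P^{d\ell}$ choices of $\sigma$ and $P^{d+u}$ choices of $\Pi$, and $\binom{r-d}u\le P^u$. Multiplying (3.7) over the clusters and using (3.1), we find
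$$|\Phi(D)|\le\sum_{u\ge0}\big(P^{6\ell}N^{-1/16}\big)^{d+u}\le2N^{-3d/80}\le n^{-3d/100}.\qquad∎$$

Given $n$ and $r_0$, we call the fewer than $8192$ pairs $(\ell,r)$ in the stated ranges *candidates*. A candidate is *good* if it satisfies the conclusion of Theorem 3.5.

## 4. Encoding exact covers

### 4.1. Tori with holes

Let $L\ge12$ be a multiple of $6$. The *torus* is the digraph on $\mathbb Z_L^2$ with steps $(1,0)$, $(-1,1)$ and $(0,-1)$, layered by $x-y\bmod3$. Its directed triangles are the *up* and *down* triangles
$$\triangle(x,y)=\{(x,y),(x+1,y),(x,y+1)\},\qquad\triangledown(x,y)=\{(x+1,y),(x,y+1),(x+1,y+1)\}.$$
We say that these two triangles form the *cell* in column $x$ and row $y$. Each edge lies in one up triangle and one down triangle. The triangle $\triangle(x,y)$ shares its edges with $\triangledown(x,y)$, $\triangledown(x-1,y)$ and $\triangledown(x,y-1)$. Thus the triangles of each row, and of each column, form a cycle under the relation of sharing an edge.

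To make a *hole* at $(x,y)$, delete the three edges of $\triangle(x,y)$. This destroys that triangle and its three neighbours. The six remaining edges of those neighbours form an induced directed hexagon, the *rim*.

Now let $\mathcal S$ be an indexed family of $a$ nonempty sets. Suppose that each set has at most $b$ elements and each element lies in at most $b$ sets, where $b\ge2$. An *exact cover* is a subfamily containing every element exactly once. Choose an integer $t\ge1$, put $q=bt$, choose a multiple $h$ of $6$ with $h\ge6q$, and put $L=bh$.

Take one torus for each set, and number the elements of that set $0,1,\dots$. For the element numbered $i$, make $q$ holes, at $(6\alpha,hi)$ for $0\le\alpha<q$. For each element and each $\alpha$, identify by translation the corresponding rims in the tori of all sets containing that element. Finally, add any number of disjoint *padding* triangles.

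The result is a layered digraph $G$. Without padding it has between $aL^2$ and $3aL^2$ edges.

The gluing creates no new triangles. Indeed, every edge between two rim vertices is a rim edge, and the rims are disjoint hexagons. So a non-padding triangle has a vertex that is not on a rim, and it lies in the unique torus containing that vertex. Consequently a non-rim edge of a torus lies in exactly one up triangle and one down triangle. A rim edge lies in one up triangle of each torus that shares it, and in no down triangle.

The *dual graph* of a torus with holes has the surviving triangles as vertices, two being adjacent when they share an edge. This graph is connected. To see this, note that the rows and columns without destroyed triangles form a connected set. Outside them, four triangles survive for each hole $(x,y)$. The triangles $\triangle(x-1,y)$ and $\triangle(x-1,y-1)$ are adjacent to column $x-2$, the triangle $\triangle(x,y-1)$ is adjacent to row $y-2$, and $\triangledown(x-1,y-1)$ is adjacent to $\triangle(x-1,y-1)$.

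### 4.2. Packings with small defect

Let $S$ be a packing with defect $D$. Remove from the dual graphs the adjacencies that come from edges of $D$. At most $a+|D|$ components remain. Every edge outside $D$ is covered exactly once, so on each component $S$ consists of precisely the up triangles or precisely the down triangles. We call this choice the *phase* of the component. The packing is determined by $D$ and the phases.

In particular, decompositions of $G$ correspond bijectively to exact covers $\mathcal C$ of $\mathcal S$. In the decomposition $S_{\mathcal C}$, the tori of the sets in $\mathcal C$ are up and the others are down.

**Lemma 4.1.** *Put $R=10abq^2$. To each packing $S$ with $|D(S)|<t$ one can assign an exact cover $\mathcal C(S)$ with $|S_{\mathcal C(S)}\setminus S|\le R$. At most $2^{|D|}$ packings have a given defect $D$ and a given assigned cover.*

*Proof.* Each edge lies in at most $b$ triangles, so fewer than $q$ triangles of $G$ have an edge in $D=D(S)$. Call a row or column *clean* if it contains no such triangle and no destroyed triangle. Each torus has at most $2b+q<L$ unclean rows and at most $3q<L$ unclean columns. Its clean rows and columns therefore lie in a single component, its *main component*. Let $\mathcal C(S)$ consist of the sets whose main components are up.

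The columns $6\alpha+1$ contain no destroyed triangles. So for some $\alpha<q$, column $6\alpha+1$ is clean in every torus. Fix an element, and consider its rim of index $\alpha$. One edge of this rim belongs, in every torus sharing it, to the up triangle $\triangle(6\alpha+1,hi)$, where $i$ is the number of the element in that set. This edge is not in $D$, so it is covered exactly once. Hence $\mathcal C(S)$ is an exact cover.

The packings $S$ and $S_{\mathcal C(S)}$ agree on all clean rows and columns, and $S$ omits fewer than $q$ padding triangles. Each cell contains at most one triangle of $S_{\mathcal C(S)}$. Thus
$$|S_{\mathcal C(S)}\setminus S|\le3aq(2b+q)+q\le R.$$
Finally, there are at most $|D|$ components other than the main ones. ∎

Let $\Phi$ be as in Theorem 3.5, and suppose that $\eta:=2\varepsilon|G|\le1/8$. There are at most $|G|^d$ possible defects of size $d$, and each belongs to at most $2^{a+d}$ packings. Together with Lemma 4.1, this gives, for every exact cover $\mathcal C$,
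$$\sum_{|D(S)|\ge t}|\Phi(D(S))|\le2^{a+1}\eta^t,\qquad\sum_{\substack{0<|D(S)|<t\\ \mathcal C(S)=\mathcal C}}|\Phi(D(S))|\le\frac17.\tag{4.1}$$

## 5. Lower bounds

Condition (3.6) implies $\eta\le1/8$ for digraphs with $3r$ edges, so (4.1) is available throughout this section.

### 5.1. Proof of Theorem 2.1

The permanent of a $0/1$ matrix is #P-hard [Val]. By Dagum and Luby [DL], it reduces in polynomial time to counting perfect matchings in $3$-regular bipartite graphs.

Let $\Gamma$ be a $3$-regular bipartite multigraph with $s$ vertices on each side and $T\le3^s$ perfect matchings. Its edges form a family of $a=3s$ sets whose exact covers are the perfect matchings. Number the left endpoint of each edge $0$ and the right endpoint $1$. Construct $G_\Gamma$ as in §4, with
$$b=3,\qquad t=5s,\qquad h=6R.$$

Given a bound $s_0$, choose $r_0$ polynomial in $s_0$ so that all these digraphs with $s\le s_0$ have at most $3r_0$ edges. Choose a large $n$, also polynomial in $s_0$, satisfying (3.6). Assume for now that a good candidate $(\ell,r)$ is known, and pad $G_\Gamma$ to $3r$ edges.

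For a perfect matching $\mathcal C$, define
$$\mathcal N(\mathcal C)=\{S:|S_{\mathcal C}\setminus S|\le R\},\qquad W(\Gamma,\mathcal C)=\sum_{S\in\mathcal N(\mathcal C)}\Phi(D(S)).$$
The sets $\mathcal N(\mathcal C)$ are disjoint. Indeed, two different matchings give opposite phases to some torus, which has more than $2R$ intact cells. A packing in both sets would contain both triangles of one such cell, and these share an edge.

By Lemma 4.1 and (4.1), we therefore have
$$|W(\Gamma,\mathcal C)-1|\le\frac12,\qquad\Big|Z(G_\Gamma)-\sum_{\mathcal C}W(\Gamma,\mathcal C)\Big|\le2^{-11s}.\tag{5.1}$$
The weights $W(\Gamma,\mathcal C)$ are unknown, but they are all exactly equal.

**Lemma 5.1.** *For fixed $s$, $r$ and $\Phi$, the number $W=W(\Gamma,\mathcal C)$ does not depend on $\Gamma$ or $\mathcal C$.*

*Proof.* Regard a set of triangles as a hypergraph whose hyperedges are triples ordered by layer. A packing $S\in\mathcal N(\mathcal C)$ is specified by two things: the set $Y=S_{\mathcal C}\setminus S$, and a packing of the union of the triangles of $Y$ that uses no member of $Y$. The two packings have the same defect. Hence
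$$W(\Gamma,\mathcal C)=\sum_{Y\subseteq S_{\mathcal C},\ |Y|\le R}\Psi(Y),$$
where $\Psi(Y)$ depends only on the isomorphism type of $Y$. It suffices to show that the number of copies of each such $Y$ in $S_{\mathcal C}$ is independent of $(\Gamma,\mathcal C)$.

Call two triangles of $S_{\mathcal C}$ neighbours if they share a vertex, and consider the ball of radius $R$ around a non-padding triangle. Our gluing only identifies vertices with equal coordinates, so this ball lies within $2R+3$ consecutive values of $y$. Since $h=6R$, this range meets at most one of the two bands of holes. Along either band the tori are glued in groups of three, with one torus up and two down.

The rooted isomorphism type of the ball thus depends only on the cell of the triangle and on whether it is up or down. Each surviving up position occurs $s$ times in $S_{\mathcal C}$, and each surviving down position occurs $2s$ times. The number of padding triangles is also fixed.

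It follows that the number of homomorphisms $Y\to S_{\mathcal C}$ is independent of $(\Gamma,\mathcal C)$ when $Y$ is connected and has at most $R$ triples. The same holds for disconnected $Y$, by multiplicativity. By Möbius inversion, the number of injective homomorphisms is a fixed linear combination of the homomorphism counts of the layer-preserving quotients of $Y$ (see [Lov, Chapter 5]). These quotients also have at most $R$ triples. Dividing by $|\operatorname{Aut}Y|$ completes the proof. ∎

Let $\Gamma_0$ be the disjoint union of $s$ triple edges, which has $3^s$ perfect matchings. By (5.1) and Lemma 5.1,
$$3^s\frac{M_\ell(G_\Gamma)}{M_\ell(G_{\Gamma_0})}=3^s\frac{TW+e}{3^sW+e_0},\qquad|e|,|e_0|\le2^{-11s}.$$
This differs from $T$ by at most $8\cdot2^{-11s}$. Since $p\ge100s$, relative errors of $2^{-p}$ in the two moments change it by less than $1/4$. Rounding therefore gives $T$.

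It remains to remove the assumption that a good candidate is known. We use a selector argument, as in [Hir, Theorem 1.4]. Given a $0/1$ matrix of order $d$, choose $s_0$ large enough for the Dagum–Luby reduction on all $0/1$ matrices of order at most $d$. Each candidate then defines an efficiently computable function on these matrices. To ensure this, we cut the reduction off at its time bound and return $0$ if it fails. At least one of these functions is the permanent.

Suppose two of the functions disagree on some matrix. Test each against the expansion of the permanent along the first row, or against the entry itself in order $1$. If both pass, they disagree on a minor, and we continue with that minor. After at most $d$ steps one function fails a test, and we discard it. The permanent is never discarded. We repeat until all remaining functions agree on the given matrix, and output their common value. ∎

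### 5.2. From formulae to exact covers

Let $\varphi$ be a CNF formula with at most three literals per clause, in which each variable occurs in at most $\beta$ clauses. Introduce an element for each variable $v$, an element for each clause $c$, and elements $(c,v,0)$ and $(c,v,1)$ whenever $v$ occurs in $c$. Take the sets
$$\{v\}\cup\{(c,v,z):c\ni v\}\qquad\text{and}\qquad\{c\}\cup\{(c,v,1-\xi_v):v\in c\},$$
where $z\in\{0,1\}$ and $\xi$ runs over the satisfying assignments of the variables of $c$.

An exact cover chooses one $z$ for each variable and one $\xi$ for each clause, and the remaining elements force these choices to agree. So exact covers correspond bijectively to satisfying assignments. Let $G_{\varphi,t}$ be the digraph of §4 with $b=\max(\beta+1,8)$ and $h=6q$, padded to $3r$ edges.

To cancel the unknown factor $A$ in Theorem 3.5, we divide by the moment of the digraph $G_0$ consisting of $r$ disjoint triangles. For a good candidate,
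$$|Z(G_0)-1|\le(1+\varepsilon^3)^r-1\le\tfrac12.\tag{5.2}$$

In the next two proofs it suffices to decide satisfiability of all instances up to a given size using one good candidate. We can then try every candidate, use its answers to assign the variables one at a time, and accept only if we obtain a satisfying assignment.

### 5.3. Proof of Theorem 2.2

We use Paradise's hardness theorem for stable 3SAT with bounded occurrence [Par]. It provides a constant $\beta$ and a polynomial-time map from instances of SAT to 3CNF formulae $\varphi$, with each variable in at most $\beta$ clauses, such that:

- A satisfiable instance gives a satisfiable $\varphi$ for which every assignment violating $j$ clauses is within Hamming distance $\beta j$ of a satisfying assignment.
- An unsatisfiable instance gives a $\varphi$ for which every assignment violates at least a fraction $1/\beta$ of the clauses.

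Both properties are preserved by taking disjoint copies of $\varphi$. The constants below depend only on $\beta$.

Choose $r_0$ of polynomial size, large enough for all instances up to the given size. Replace $\varphi$ by as many disjoint copies as fit into $3r_0$ edges. Then $G=G_{\varphi,1}$ has size at most a constant times the number of clauses. We take $n$ to be a sufficiently large fixed power of $r_0+1$, and let $(\ell,r)$ be a good candidate.

Let $S$ be a packing with $|D(S)|=d\ge1$. Call a variable or clause *spoiled* if one of its tori has an edge in $D(S)$. Also call a clause spoiled if it contains a spoiled variable. There are at most $Cd$ spoiled variables and clauses.

The two tori of an unspoiled variable each have a single phase, and their common rims force exactly one of them to be up. This defines an assignment $x$, in which we set the spoiled variables to $0$. In the same way, each unspoiled clause has exactly one up torus, whose local assignment agrees with $x$. Thus $x$ violates at most $Cd$ clauses.

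Moreover, $x$ and $D(S)$ determine the phases of all but $O(d)$ components. Let $X(j)$ be the number of assignments violating at most $j$ clauses. We conclude that
$$\#\{S:|D(S)|=d\}\le|G|^d\,2^{O(d)}X(Cd).\tag{5.3}$$

Suppose first that $\varphi$ has $T\ge1$ satisfying assignments. Then $X(j)\le T(|G|+1)^{\beta j}$, so (5.3) is at most $T|G|^{C'd}$. By the choice of $n$ we may assume $\varepsilon|G|^{C'}\le1/3$. Then $|Z(G)-T|\le T/2$, and hence $Z(G)\ge1/2$.

Suppose instead that $\varphi$ is unsatisfiable. Then there is no decomposition, and (5.3) shows that every packing has $|D(S)|\ge\gamma|G|$ for a constant $\gamma>0$. The number of packings is at most $2^{|G|}2^{a+|G|}\le8^{|G|}$. Since $|G|=3p/\ell\ge3p/4096$, for large $n$ we obtain
$$|Z(G)|\le8^{|G|}\varepsilon^{\gamma|G|}\le n^{-5\delta p},$$
with an absolute rational $\delta>0$.

By (5.2), the ratio $|M_\ell(G)/M_\ell(G_0)|$ is at least $1/3$ in the first case and at most $2n^{-5\delta p}$ in the second. Approximating both moments within a factor $n^{\delta p}$ changes this ratio by a factor of at most $n^{2\delta p}$. The two cases remain distinguishable once $n^{\delta p}>6$. ∎

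### 5.4. Proof of Theorem 2.3(b)

Apply the sparsification lemma [IPZ], and then replace each variable by copies linked in a cycle of implications. Under ETH, this gives $\gamma_0>0$ such that satisfiability of formulae as in §5.2, with $\beta=3$ and at most $s$ clauses, cannot be decided in time $O(2^{\gamma_0s})$. For these formulae $a\le13s$.

Fix a small rational $\gamma>0$, and put $n=2^{\lceil\gamma s\rceil}$ and $t=\lceil2800/\gamma\rceil$. Since $t$ is constant, we can take $r_0=O_\gamma(s)$, so $p=O_\gamma(s)$. For large $s$, condition (3.6) holds and $\eta\le2^{-\gamma s/200}$. Hence $2^{a+1}\eta^t\le2^{1-s}$.

If $\varphi$ has $T$ satisfying assignments, then for a good candidate (4.1) gives
$$|Z(G_{\varphi,t})-T|\le T/7+2^{1-s}.$$
By (5.2), approximations of $|M_\ell(G_{\varphi,t})|$ and $|M_\ell(G_0)|$ within a factor $2$ decide whether $T=0$.

An algorithm with running time $2^{o(p)}n^{O(1)}$ would therefore decide satisfiability in time $2^{O(\gamma s)+o(s)}$, where the constant in $O(\gamma s)$ does not depend on $\gamma$. Taking $\gamma$ small contradicts ETH. ∎

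### 5.5. Some further observations

Our proofs do not cover the exceptional fermion numbers. These include half filling, because $k^3w_3=\binom{n-3}{k-1}-\binom{n-3}{k-2}$ vanishes when $n=2k$. We leave open whether the moments are hard for every non-scalar spectrum in that case.

The lower bounds hold equally in case (D). The difficulty therefore does not come from the more complicated index structure that [MM] found for bosons and fermions.

Finally, we have not used the asymptotic formulae in Theorems 4.2 and 4.5 of the arXiv version of [MM], which need a correction for off-diagonal entries. For $\lambda=(1,\dots,1)$ they predict a nonzero leading term for $\mathbb E|\pi_1(H)_{12}|^2$, although $H$ is then the identity. The reason is that terms with $\sigma\ne\tau$ in the Weingarten sum also contribute at leading order. The cumulants of §3 retain these terms.
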